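# The Complexity of Designing Optimal Filters for Compressive Detection in Spectroscopy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compressive spectrometer estimates the emission rates of $n$ known chemical species by counting photons through a sequence of programmable filters. We ask how close an efficient algorithm can come to the filters of least mean squared error, for Poisson counts with no read noise and linear unbiased estimation. When the number of filters is free, we give a polynomial-time algorithm that comes within a factor $O(\log n)$, for any number of frequency bins. Under the Gap Exponential Time Hypothesis this order is best possible, and achieving any constant factor is NP-hard. Both lower bounds persist if exactly $n$ filters must be used. If only $r$ rates are wanted, the algorithm's factor improves to $O(\log 2r)$, and to $1+\varepsilon$ for fixed $r$, however many species interfere.

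**Keywords:** compressive detection, binary filters, experiment design, approximation algorithms, hardness of approximation, zero knowledge

## 1. INTRODUCTION

Raman signals are weak, and at short exposures the read noise of a detector array can overwhelm them. Compressive detection avoids this noise by sending selected frequencies to a single photon counter [1, 2]. The accuracy of the instrument then depends on a computation made beforehand, namely the choice of filters.

Buzzard and Lucier [1] posed this choice as the minimization of mean squared error. For $n$ species and $m$ filters they reduced it to a nonlinear search in $m(n-1)$ dimensions, which is practical for a few species. Related methods optimize Cramér–Rao bounds [3], complementary pairs of filters [4], or mutual information [5]. As far as we know, none is accompanied by a polynomial-time approximation guarantee, and the question of what guarantee is possible has not been raised.

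Here we determine the order of the best guarantee. In the model of [1] without read noise, we prove the following.

1. Binary filters for estimating $r$ linear combinations of the rates can be found in polynomial time with mean squared error within a factor $O(\log 2r)$ of optimal. For fixed $r$ the factor can be made $1+\varepsilon$. At most $rn$ filters are used.
2. For estimating all $n$ rates, every constant factor is NP-hard, and under the Gap Exponential Time Hypothesis no polynomial-time algorithm achieves $o(\log n)$. This holds whether $m$ is free or equal to $n$.
3. For $r=1$ and free $m$, optimal filters are the level sets of the solution of a convex problem.

For an explicit list of experiments, allocating time is a classical convex problem [6]. The hardness results in [7, 8] come from combinatorial constraints on the selection. Our problem needs no such constraint, because its difficulty lies in the exponentially long list of filters. The closest work on such lists is by Pillai et al. [9], who treat determinant criteria with constant noise variance. They give approximation guarantees and prove a hardness result for the subproblem of finding one best experiment. Our version of that subproblem is, for a flat mixture spectrum and up to a factor of two, the positive semidefinite ratio problem of Bhaskara et al. [10]. They obtain a factor $O(\log^2N)$, where $N$ corresponds to our number of bins.

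Hardness of the subproblem would not suffice for our lower bound, since one hidden good filter measures only one of $n$ directions. We must hide a whole family of good filters while knowing its second moments. For this we use a randomizing table in the style of Kilian [11]. The use of simulatable marginals in a reduction appears in Broadbent and Grilo [12]. We also borrow the subspace of consistent labelings, and the idea of a test that distinguishes basis vectors from spread vectors, from [13, 14]. Our use of multiplicative operator norms is in the spirit of Dinur and Steurer [15], and our use of large unordered tuples follows birthday repetition [16].

The lower bounds are worst-case statements. The spectra that we construct are nearly collinear, and a particular chemical library may be much easier.

## 2. PROBLEM FORMULATION

Let $P$ be the nonnegative $N\times n$ matrix of spectra, with linearly independent columns that sum to 1. Let $\Lambda^*>0$ be the nominal vector of rates. We discard zero rows of $P$ and regard $\mu=P\Lambda^*$ as a measure on the bins. A filter is a vector $f\in[0,1]^N$. Used for time $T$, it gives a Poisson count with mean $T\mu(f)$, where $\mu(f)=\sum_i f_i\mu_i$.

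We wish to estimate $C\Lambda$ for a nonzero $r\times n$ matrix $C$. Given counts $\hat x_j$ through filters $f_j$, the estimator $\sum_j b_j\hat x_j/T_j$ is unbiased exactly when $\sum_j b_jf_j^TP=C$. Its mean squared error at $\Lambda^*$ is $\sum_j\|b_j\|^2\mu(f_j)/T_j$. As in [1, Section 3], the Cauchy–Schwarz inequality shows that the minimum over times with $\sum_jT_j=1$ is the square of the cost $J$ below.

**Problem 1:** Given rational $P$, $\Lambda^*$ and $C$, find $m$, filters $f_1,\dots,f_m$, and vectors $b_j\in\mathbb R^r$ to minimize
$$J=\sum_{j=1}^m\|b_j\|\sqrt{\mu(f_j)}\qquad\text{subject to}\qquad\sum_{j=1}^m b_jf_j^TP=C.$$

We call a feasible choice a *design* and write $J^*$ for the infimum of $J$. The case $C=I$ is Problem 2 of [1]. Approximation factors refer to $J^2$, running times refer to the bit length of the input, and unmarked norms are Euclidean.

## 3. REFORMULATION

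For a scalar or vector function $z$ on the bins, define
$$w(z)=\max_{S\ne\emptyset}\ \mu(S)^{-1/2}\Big\|\int_S z\,d\mu\Big\|.$$
The usual duality of experiment design [6] takes the following form.

**Theorem 3.1.** *For an $n\times r$ matrix $Y$, let $z_Y(i)=Y^TP^Te_i/\mu_i$. Every design satisfies $\operatorname{tr}(CY)\le w(z_Y)J$.*

*Proof.* Decomposing a filter into level sets and applying Jensen's inequality gives
$$\|Y^TP^Tf\|\le w(z_Y)\int_0^1\sqrt{\mu\{f>t\}}\,dt\le w(z_Y)\sqrt{\mu(f)}.$$
Now use $\operatorname{tr}(CY)=\sum_j\langle b_j,Y^TP^Tf_j\rangle$. □

For scalar $g$, let $q(g)=\max_{t>0}t^2\mu\{|g|\ge t\}$.

**Lemma 3.2.** *For scalar $g\neq0$, the maximum defining $w(g)$ is attained at a set $\{g\ge t\}$ or $\{g\le -t\}$, and*
$$q(g)/2\le w(g)^2\le4q(g).$$

*Proof.* Let $S$ be optimal, say with $\int_Sg\,d\mu>0$, and put $t=w(g)/(2\sqrt{\mu(S)})$. By concavity, every $S'$ satisfies
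$$\int_{S'}g\,d\mu\le w(g)\sqrt{\mu(S')}\le\int_Sg\,d\mu+t\big(\mu(S')-\mu(S)\big).$$
The set $S'=\{g\ge t\}$ maximizes $\int_{S'}(g-t)\,d\mu$, so it gives equality throughout and is optimal.

The lower bound follows by taking the heavier of $\{g\ge t\}$ and $\{g\le-t\}$ at the $t$ defining $q(g)$. For the upper bound,
$$\int_S|g|\,d\mu\le\int_0^\infty\min\{\mu(S),q(g)/t^2\}\,dt=2\sqrt{q(g)\mu(S)}.\qquad\square$$

For a single target we can describe optimal filters exactly.

**Theorem 3.3.** *If $r=1$, then $J^*$ is the minimum, subject to $h^TP=C$, of the norm*
$$\Phi(h)=\int_0^\infty\Big(\sqrt{\mu\{h>t\}}+\sqrt{\mu\{h<-t\}}\Big)dt.$$
*The sets $\{h>t\}$ and $\{h<-t\}$ of a minimizer form two nested families of optimal binary filters.*

*Proof.* The level-set integral of an increasing submodular set function vanishing at $\emptyset$ is monotone and sublinear on nonnegative vectors [17]. This applies to $\sqrt{\mu(\cdot)}$. Since $(h+h')_\pm\le h_\pm+h'_\pm$, it follows that $\Phi$ is a norm.

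Jensen's inequality gives $\Phi(f)\le\sqrt{\mu(f)}$ for each filter. Hence any design yields a feasible $h=\sum_jb_jf_j$ with $\Phi(h)\le J$. Conversely, decomposing a feasible $h$ into level sets gives a design of cost $\Phi(h)$. □

## 4. NEARLY OPTIMAL FILTERS

We first approximate $w$. Although $\|z\|$ may range over arbitrarily many scales, only $O(\log 2r)$ consecutive scales matter.

**Lemma 4.1.** *Given a rational function $z\ne0$ with values in $\mathbb R^r$, one can find a nonempty set $S$ with $\|\int_Sz\,d\mu\|\ge w(z)\sqrt{\mu(S)}/\alpha$*

*(a) in polynomial time, for $\alpha^2=128\ln(64r)$;*

*(b) in $(2/\varepsilon)^{O(r)}$ times polynomial time, for $\alpha=1/(1-\varepsilon)$ and $0<\varepsilon<1$.*

*Proof.* Write $w=w(z)$ and $H=\{\|z\|\ge t\}$. For uniform $\sigma\in\{\pm1\}^r$, Khintchine's inequality [18] states that $E|\langle\sigma,x\rangle|\ge\|x\|/\sqrt2$. Splitting $H$ according to the sign of $\langle\sigma,z\rangle$ gives
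$$t\mu(H)/\sqrt2\le E\int_H|\langle\sigma,z\rangle|\,d\mu\le w\sqrt{2r\mu(H)}.$$
Thus
$$\mu\{\|z\|\ge t\}\le4rw^2/t^2.\tag{1}$$

Let $u$ be the unit vector in the direction of $\int_Sz\,d\mu$ for an optimal $S$. Then $g=\langle u,z\rangle$ has $w(g)=w$, so Lemma 3.2 gives $t$ with $\mu\{|g|\ge t\}\ge w^2/(4t^2)$. Put
$$\Omega=\{t\le\|z\|<\sqrt{32r}\,t\}.$$
By (1), the part of $\{|g|\ge t\}$ outside $\Omega$ has measure at most $w^2/(8t^2)$. Hence $\int_\Omega g^2d\mu\ge w^2/8$.

The set $\Omega$ is an interval when the bins are sorted by $\|z\|$, so we can try all of the at most $N^2$ possibilities. For each, compute a direction $u'$ whose Rayleigh quotient for $\int_\Omega zz^Td\mu$ is at least half the largest eigenvalue. With $\|u'\|=1$, let $g'=\langle u',z\rangle$. For the correct $\Omega$, and with $t_0^2=t^2/(128r)$, we have
$$\frac{w^2}{16}\le\int_\Omega g'^2d\mu\le t_0^2\mu(\Omega)+\int_{t_0}^{\sqrt{32r}\,t}\frac{2q(g')}{x}\,dx\le\frac{w^2}{32}+2q(g')\ln(64r).$$
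By Lemma 3.2, the best level set of $g'$ proves (a).

For (b), take the best level set over a grid of $(2/\varepsilon)^{O(r)}$ directions $u'$, fine enough that one has $\langle u,u'\rangle\ge1-\varepsilon$. □

**Theorem 4.2.** *A design with at most $rn$ binary filters and*
$$J^2\le130\ln(64r)\,(J^*)^2$$
*can be found in deterministic polynomial time. For $0<\varepsilon<1$, the factor can be replaced by $1+\varepsilon$ in $(2/\varepsilon)^{O(r)}$ times polynomial time.*

*Proof.* We use the standard method of approximate separation. Call $X=u\mathbf 1_S^TP$ an *atom* if $\|u\|^2\mu(S)\le1$. Given $Y\neq0$, Lemma 4.1 and rounding of $u$ produce an atom with
$$\operatorname{tr}(XY)\ge(1-\varepsilon)w(z_Y)/\alpha.$$
The bit length of this atom has a polynomial bound independent of $Y$.

For $\tau>0$, apply the ellipsoid method to the inequality $\operatorname{tr}(CY)\ge\tau$ together with $\operatorname{tr}(XY)\le1$ for all such atoms. If every query is answered by a violated inequality, then after polynomially many queries the returned inequalities have no common solution [19, Chapter 6]. There are therefore two outcomes.

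In the first, some query $Y$ satisfies $\operatorname{tr}(CY)\ge\tau$ and the inequality of its own atom. Theorem 3.1 then gives $J^*\ge(1-\varepsilon)\tau/\alpha$.

In the second, Farkas' lemma gives $C=\sum\lambda_XX$ over the returned atoms, with $\lambda_X\ge0$ and $\sum\lambda_X<\tau$. Linear programming finds such a representation with at most $rn$ terms. This is a design of cost less than $\tau$.

Single-bin filters, and Theorem 3.1 with $Y=C^T$, show that $|\log J^*|$ is polynomially bounded. Bisection on $\tau$ therefore gives a design with $J\le\alpha\frac{1+\varepsilon}{1-\varepsilon}J^*$. Use Lemma 4.1(a) with $\varepsilon=1/300$, or Lemma 4.1(b) with $\varepsilon$ rescaled. □

## 5. LIMITS ON APPROXIMATION

*Gap-3SAT* is the problem of distinguishing satisfiable 3CNF formulas with $s$ clauses from those in which every assignment violates at least $\gamma_0s$ clauses. We call the latter *far from satisfiable*. The PCP theorem [20] states that this problem is NP-hard for some $\gamma_0>0$. The *Gap Exponential Time Hypothesis* (Gap-ETH) [16, 21] states that, for some $\gamma_0,\delta_0>0$, it cannot be solved in time $O(2^{\delta_0s})$.

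At the cost of constant factors in $s$ and $\gamma_0$, we may assume that each variable occurs a bounded number of times [22] and that each clause has three distinct variables.

**Theorem 5.1.** *Consider Problem 1 with $C=I$ and $\Lambda^*=\mathbf 1$.*

*(a) It is NP-hard to approximate $(J^*)^2$ within any constant factor.*

*(b) Under Gap-ETH, no polynomial-time algorithm approximates $(J^*)^2$ within a factor $o(\log n)$.*

*Both statements remain true if designs are required to have $m=n$.*

The proof occupies the rest of this section.

### 5.1 Hiding a satisfying assignment

We work first over $\mathbb F_2$. Replace each clause $l_1\vee l_2\vee l_3$ by the equations $z=(1+l_1)(1+l_2)$ and $z=ul_3$, with new variables $z,u$. They are solvable exactly when the clause holds. Each equation has the form $z=xy$, in literals of three distinct variables.

Write every variable as a sum of three bits, called *shares*. Negation flips the first share. The equation $z=xy$ then says that the twelve monomials $x_iy_j$ and $z_i$ sum to zero.

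For each equation introduce a $3\times12$ table of new bits and fifteen *checks*: each row sums to zero, and each column sums to its own monomial. Pad every check with new bits so that it reads twelve bits, and let every check also read one common bit $p_0$. A check requires its padding bits and $p_0$ to be zero.

Let $V$ be the set of checks, so $|V|=30s$. The fifteen checks of an equation imply that equation. Hence, if the formula is far from satisfiable, every assignment of bits violates at least $\gamma|V|$ checks, where $\gamma=\gamma_0/30$.

If the formula is satisfiable, fix a solution of the equations. Choose the shares uniformly with the required sums, and then choose the tables independently and uniformly with the required margins. This *random encoding* satisfies all checks.

Call a tuple of checks *separated* if the equations to which its entries belong have pairwise disjoint sets of variables.

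**Lemma 5.2.** *For any two separated $k$-tuples, the joint distribution of the bits they read in the random encoding can be computed in $2^{O(k)}$ times polynomial time, without knowing a solution.*

*Proof.* At most two lines of any table are read. Any filling of those lines that satisfies their checks extends to a full table. Indeed, reserve an unchosen row and an unchosen column, fill the other missing entries arbitrarily, and use the reserved lines to correct the margins. A linear image of a uniform distribution on an affine space is uniform. So, given the shares, the lines read are uniform subject to their own checks.

Each tuple reads at most one share of any variable, and any two of its three shares are uniform and independent. We may therefore choose the shares that are read uniformly and then fill the chosen lines uniformly subject to their checks. This involves $O(k)$ bits. □

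This procedure defines a distribution even when the formula is unsatisfiable.

### 5.2 A subspace and its tensor powers

A *label* of a check $v$ is a satisfying assignment of its thirteen bits. There are at most $R=2^{12}$ labels. Consider real vectors $a=(a_v)_{v\in V}$ whose block $a_v$ is indexed by the labels of $v$.

If $v$ reads the bit $p$, written $v\ni p$, let $\pi_{vp}a\in\mathbb R^2$ list the sums of the entries of $a_v$ over labels with $p=0$ and with $p=1$. Let $d_p$ be the number of checks that read $p$. Define
$$K=\frac1{13}\sum_p\sum_{v\ni p}\pi_{vp}^T\pi_{vp},\qquad G=\frac1{13}\sum_p\frac1{d_p}\sum_{v,v'\ni p}\pi_{vp}^T\pi_{v'p}.$$
The matrix $K$ is block diagonal, with unit diagonal and entries in $[0,1]$. The matrix $G$ has nonnegative entries. If $y_p$ is the mean of $\pi_{vp}a$ over $v\ni p$, then
$$13\langle a,(K-G)a\rangle=\sum_p\sum_{v\ni p}\|\pi_{vp}a-y_p\|^2.\tag{2}$$
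In particular $0\preceq G\preceq K\preceq RI$.

Let $W=\ker(K-G)$. An assignment satisfying all checks gives a vector in $W$, its *labeling*, with a single 1 in each block. Vectors in $W^{\otimes k}$ have blocks indexed by $\mathbf v\in V^k$.

**Lemma 5.3.** *There is $c=c(\gamma)\in(0,1)$ such that, if the formula is far from satisfiable, then for every $k\ge1$ and $a\in W^{\otimes k}$,*
$$\sum_{\mathbf v\in V^k}\|a_{\mathbf v}\|_\infty^2\le e^{-ck}\|a\|^2.$$

*Proof.* We prove a gap for $G$, pass to tensor powers, and finish by analytic interpolation.

First let $f$ have blocks $f_v=m_ve_{i_v}$ with $m_v\ge0$ and $\sum m_v^2=|V|$. Let $\bar m$ be the mean of the $m_v$, and let $D$ be the value of (2) at $f$. The terms for $p_0$ give
$$D\ge\sum_v(m_v-\bar m)^2=|V|(1-\bar m^2).$$
Assign to each bit $p$ a value at which $y_p$ is largest. If this assignment violates $v$, then it differs from $i_v$ at some $p\ne p_0$, and the corresponding term of (2) is at least $m_v^2/2$. Since $(m_v-\bar m)^2+m_v^2/2\ge\bar m^2/3$, we also have $D\ge\gamma|V|\bar m^2/3$. Together these bounds give $D\ge\gamma|V|/4$. Since $\langle f,Kf\rangle=\|f\|^2$, we obtain
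$$\langle f,(I-G)f\rangle\ge\delta\|f\|^2,\qquad\delta=\gamma/52.$$

For $0\le\zeta\le1$, the matrix $G_\zeta=I+\zeta(G-I)$ is nonnegative. Expanding the square gives $\|G_\zeta f\|^2\le\lambda\|f\|^2$, where $\lambda=1-2\delta\zeta+R^2\zeta^2$. For arbitrary $f$, the vector $|f|$ is a convex combination of vectors with blocks $\|f_v\|_1e_{i_v}$. This proves the case $k=1$ of
$$\|G_\zeta^{\otimes k}f\|^2\le\lambda^k\sum_{\mathbf v}\|f_{\mathbf v}\|_1^2.\tag{3}$$
For the induction, we may assume $f\ge0$. Let $f^{v,i}$ be the slice of $f$ with first coordinate $(v,i)$. Applying the case $k=1$ in that coordinate, and using nonnegativity, gives
$$\|G_\zeta^{\otimes k}f\|^2\le\lambda\sum_v\Big\|G_\zeta^{\otimes(k-1)}\sum_if^{v,i}\Big\|^2.$$
The induction hypothesis now gives (3).

Let $a\in W^{\otimes k}$ have norm 1. Choose a unit vector $f$, with at most one nonzero entry per block, such that $\langle a,f\rangle^2=\sum_{\mathbf v}\|a_{\mathbf v}\|_\infty^2$. Put $K_\zeta=I+\zeta(K-I)$. The symmetric matrices $K$ and $G$ agree on $W$, so for all complex $\zeta$,
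$$\varphi(\zeta):=a^TK_\zeta^{\otimes k}f=a^TG_\zeta^{\otimes k}f.$$
The matrix $K_\zeta$ is block diagonal, and its columns have squared norm at most $1+R|\zeta|^2$. Hence $|\varphi(\zeta)|^2\le(1+R|\zeta|^2)^k$.

For $0<\tau\le1$, the subharmonic function $\frac2k\log|\varphi|$ is thus at most $R^2\tau^2$ on the disc $|\zeta|\le\tau$. By (3), it is at most $R^2\tau^2-\delta\tau$ on the segment $[\tau/2,\tau]$. Let $\omega>0$ be the harmonic measure of this segment, seen from 0 in the slit disc. By scaling, $\omega$ is an absolute constant. A subharmonic function is bounded by the harmonic average of its boundary values, so
$$\tfrac2k\log|\varphi(0)|\le R^2\tau^2-\omega\delta\tau.$$
Since $\varphi(0)=\langle a,f\rangle$, taking $\tau=\omega\delta/(2R^2)$ proves the lemma with $c=\omega^2\delta^2/(4R^2)$. □

To keep the dimension small, we restrict to the space $U$ of symmetric tensors in $W^{\otimes k}$. Order $V$, let $\mathcal S$ be the set of increasing separated $k$-tuples, and put $M=|\mathcal S|$. Bounded occurrence gives $k!M\ge(|V|-O(k))^k$. We can therefore fix a constant $\beta\in(0,1/2]$ such that $k!M\ge e^{-ck/2}|V|^k$ whenever $k\le\beta s$. From now on,
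$$3/c\le k\le\beta s,\qquad L=\lfloor ck/3\rfloor.$$
On $U$ define
$$\langle a,a'\rangle_{\mathcal S}=\sum_{\mathbf v\in\mathcal S}\langle a_{\mathbf v},a'_{\mathbf v}\rangle,\qquad Q(a)=\|a\|_{\mathcal S}^2+\frac M{|V|^k}\|a\|^2.$$
The $k$th tensor power of a labeling has $\|a\|_{\mathcal S}^2=M$ and $Q(a)=2M$. If the formula is far from satisfiable, symmetry and Lemma 5.3 give, for all $a\in U$,
$$\sum_{\mathbf v\in\mathcal S}\|a_{\mathbf v}\|_\infty^2\le\frac{e^{-ck}}{k!}\|a\|^2\le e^{-ck/2}Q(a)\le4^{-L}Q(a).\tag{4}$$

### 5.3 The frequency bins

Let $\mathbb F$ be the field with $2^{12k}$ elements. For each $\mathbf v\in\mathcal S$, identify the indices of its block with distinct elements of $\mathbb F$. For $1\le\ell\le L$, fix a map $\chi_\ell:\mathbb F\to\{0,\pm1\}$ that takes each of the values $\pm1$ on a fraction $4^{-\ell}/2$ of $\mathbb F$.

A bin is a triple $(\mathbf v,\ell,h)$, where $\mathbf v\in\mathcal S$ and $h$ is a polynomial over $\mathbb F$ of degree at most 3. Give it measure $\mu=4^\ell|\mathbb F|^{-4}$. For $a\in U$, define
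$$g_a(\mathbf v,\ell,h)=\sum_ia_{\mathbf v}(i)\,\chi_\ell(h(i)).$$
For uniform $h$, the variables $\chi_\ell(h(i))$ are symmetric and 4-wise independent. Consequently
$$\int g_a\,d\mu=0,\qquad\int g_ag_{a'}\,d\mu=L\langle a,a'\rangle_{\mathcal S}.\tag{5}$$
If $a$ is the tensor power of a labeling, then $g_a$ takes values in $\{0,\pm1\}$, and each of the sets $\{g_a=\pm1\}$ has measure $LM/2$.

**Lemma 5.4.** *If the formula is far from satisfiable, then $w(g_a)^2\le28\,Q(a)$ for all $a\in U$.*

*Proof.* For fixed $\mathbf v$ and $\ell$,
$$E_h\,g_a^4\le3\cdot4^{-2\ell}\|a_{\mathbf v}\|^4+4^{-\ell}\|a_{\mathbf v}\|_\infty^2\|a_{\mathbf v}\|^2.$$
By Markov's inequality, the contribution of these bins to $t^2\mu\{|g_a|\ge t\}$ is at most
$$4^\ell\min\Big\{t^2,\frac{E_h\,g_a^4}{t^2}\Big\}\le\min\Big\{4^\ell t^2,\frac{3\|a_{\mathbf v}\|^4}{4^\ell t^2}\Big\}+2^\ell\|a_{\mathbf v}\|_\infty\|a_{\mathbf v}\|.$$
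Summed over $\ell$, the first term gives two geometric series with total at most $\frac83\sqrt3\,\|a_{\mathbf v}\|^2\le5\|a_{\mathbf v}\|^2$. Summed over $\ell$ and $\mathbf v$, the second is at most $2Q(a)$, by Cauchy–Schwarz and (4). Thus $q(g_a)\le7Q(a)$, and Lemma 3.2 applies. □

### 5.4 The spectra

Gram–Schmidt, followed by scaling with powers of 2, produces rational orthogonal bases with lengths in $[1,2]$. This gives a rational isomorphism $\Psi:\mathbb R^d\to U$ with
$$\|y\|^2\le Q(\Psi y)\le4\|y\|^2.$$
Define $\rho(a)\in\mathbb R^d$ by $\langle\rho(a),y\rangle=\langle a,\Psi y\rangle_{\mathcal S}$. If $a$ is the tensor power of a labeling, then
$$M/2\le\|\rho(a)\|^2\le4M.\tag{6}$$
The upper bound is Cauchy–Schwarz, and the lower bound follows by taking $y=\Psi^{-1}a$.

For the tensor power $a$ of the labeling of the random encoding, let
$$\Sigma=E\,\rho(a)\rho(a)^T.$$
This matrix involves only pairs of separated tuples, so Lemma 5.2 computes it without a satisfying assignment.

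We carry out this computation for any formula. The result is always symmetric, and it annihilates every $y$ with $\|\Psi y\|_{\mathcal S}=0$. If $\operatorname{tr}\Sigma<M/2$, then (6) shows that the formula is unsatisfiable, and we stop.

Otherwise let $\nu=1+\operatorname{rank}\Sigma$. Using bases as above, choose a rational $d\times\nu$ matrix $\Gamma$ with the same range as $\Sigma$, with kernel spanned by $\mathbf 1$, and with nonzero singular values in $[1,4]$. Writing $^+$ for the pseudoinverse, define $\nu$ spectra by
$$(Py)_i=\frac{\mu_i}\nu\Big(\mathbf 1^Ty+\varepsilon\,g_{\Psi\Sigma^+\Gamma y}(i)\Big),\qquad y\in\mathbb R^\nu.\tag{7}$$
Here $\varepsilon\in(0,1]$ is small enough that $P>0$; it is fixed in Section 5.5.

We have $P\mathbf 1=\mu$. If $Py=0$, then (5) gives $\mathbf 1^Ty=0$ and $\Sigma^+\Gamma y\in\ker\Sigma$. Hence $\Gamma y=0$ and $y=0$, so the spectra are independent. They have the common sum $\sigma=\mu(\mathbf 1)/\nu$. Normalizing them multiplies every cost by $\sqrt\sigma$, so we may work with (7). Put $\theta=\nu M/\varepsilon$.

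**Lemma 5.5.** *For the spectra (7), $J^*\le4\theta/\sqrt L$ if the formula is satisfiable, and $J^*\ge\theta/86$ if it is far from satisfiable.*

*Proof.* In the first case, write $\Sigma=\sum_ap_a\rho(a)\rho(a)^T$, where $p_a$ is the probability of $a$. For each $a$ use the two binary filters $\{g_a=\pm1\}$, with coefficients
$$b=\pm\frac{\nu p_a}{\varepsilon L}\Gamma^+\rho(a).$$
By (5), $g_a^TP=(\varepsilon L/\nu)\rho(a)^T\Sigma^+\Gamma$. These filters therefore contribute
$$\Gamma^+\Sigma\Sigma^+\Gamma=I-\mathbf 1\mathbf 1^T/\nu$$
to $\sum_jb_jf_j^TP$. By (6), their cost is at most
$$2\cdot\frac\nu{\varepsilon L}\cdot2\sqrt M\cdot\sqrt{LM/2}=\frac{2\sqrt2\,\theta}{\sqrt L}.$$
The all-pass filter with $b=\mathbf 1/\mu(\mathbf 1)$ supplies the missing $\mathbf 1\mathbf 1^T/\nu$. Its cost is $\sqrt{\nu/\mu(\mathbf 1)}\le\theta/\sqrt L$.

In the second case, take $Y=(\nu/\varepsilon)\Gamma^+\Sigma\Gamma$. Then $\operatorname{tr}Y=(\nu/\varepsilon)\operatorname{tr}\Sigma\ge\theta/2$. For a unit vector $u$, (7) gives $\langle z_Y,u\rangle=g_{\Psi\Gamma u}$, and $Q(\Psi\Gamma u)\le64$. Lemma 5.4 yields $w(z_Y)\le\sqrt{28\cdot64}<43$. Theorem 3.1 completes the proof. □

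### 5.5 As many filters as species

Set $n=2\nu^2+1$. Add $n-\nu$ species of rate 1, each with mass $\sigma$ in a new bin of its own. Padding $Y$ with zeros preserves the lower bound $\theta/86$ for every number of filters. We show that, in the satisfiable case, the enlarged problem has a design with exactly $n$ filters and cost at most $6\theta/\sqrt L$.

By Carathéodory's theorem, the convex combination for $\Sigma$ can be written with exactly $\nu^2$ terms, allowing zero weights. A basic solution has weights of polynomial bit length. The design in Lemma 5.5 then has $n$ filters. Let $A$ have rows $f_j^TP$, with $P$ as in (7), and let $B$ have columns $b_j$. Thus $BA=I$.

The paired columns of $B$ are opposite and orthogonal to $\mathbf 1$, while the last column is a multiple of $\mathbf 1$. Hence $\ker B$ is independent of $\varepsilon$, its vectors have last coordinate zero, and it contains $(1,\dots,1,0)^T$. Extend this vector to a basis, and add multiples of it to the other basis vectors. This gives a nonnegative matrix $Z$ whose $n-\nu$ columns span $\ker B$. Scale $Z$ so that its row sums are at most $\min\{\sigma,1/2\}$.

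Let filter $j$ transmit the fraction $Z_{jl}/\sigma$ of the $l$th new bin. Since $\mu(f_j)\ge1/2$, this at most doubles each count rate. The new measurement matrix is the square matrix $[A\ \ Z]$, and direct multiplication shows that
$$[A\ \ Z]^{-1}=\begin{bmatrix}B\\ B'\end{bmatrix},\qquad B'=Z^+(I-AB).$$
The new cost is therefore at most
$$\sqrt2\,\Big(\frac{4\theta}{\sqrt L}+\sum_j\|B'e_j\|\sqrt{\mu(f_j)}\Big).$$

By (7), $AB$ does not depend on $\varepsilon$, so neither does $B'$. The matrix $B'$ comes from rational linear algebra on data of bit length polynomial in the size of the construction. Thus the last sum is at most $2^{\mathrm{poly}}$, for a fixed polynomial that does not depend on the satisfying assignment. Since $\theta=\nu M/\varepsilon$, we can fix $\varepsilon=2^{-\mathrm{poly}}$ in advance so that $P>0$ and the cost is at most $6\theta/\sqrt L$.

*Proof of Theorem 5.1.* A symmetric tensor is specified by one entry for each multiset of $k$ coordinates. There are at most
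$$\binom{R|V|+k}{k}=(s/k)^{O(k)}$$
such multisets. The space $U$ is cut out in these coordinates by applying $K-G$ in the first factor, and $Q$ is computed with multinomial weights. The number of bins is $ML\,2^{48k}+n-\nu$, with $M\le\binom{|V|}k$. The construction therefore takes time $(s/k)^{O(k)}$.

It separates the optimal mean squared errors in the two cases by a factor $L/516^2$, whether $m$ is free or equal to $n$. Taking $k$ to be a large constant proves (a).

For (b), suppose a polynomial-time algorithm achieves $o(\log n)$. Take $k=\lfloor\eta s\rfloor$ for a constant $0<\eta\le\beta$. The construction and the algorithm together take time $2^{O(\eta\log(1/\eta))s}$, which is $O(2^{\delta_0s})$ for small enough $\eta$. Since $\log n=O(s)$, the approximation factor is $o(s)$, whereas $L/516^2=\Omega(s)$. This solves Gap-3SAT for large $s$, contrary to Gap-ETH. □

## 6. DISCUSSION

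The logarithm comes from shot noise. If the variance per unit time were independent of the filter, the cost would be proportional to $\sum_j\|b_j\|$, and the subproblem would be to maximize $\|Y^TP^Tf\|^2$ over binary $f$. This is a positive semidefinite quadratic form in $N+1$ signs. Nesterov's randomized algorithm [23] approximates its maximum within $\pi/2+\varepsilon$, a fact also used in [9]. The proof of Theorem 4.2 would then give filters within a constant factor of optimal.

Our algorithm may use more than $n$ filters, so for the restricted problem $m=n$ we have proved only the lower bound. We have not optimized constants or tested the algorithm on measured spectra.

## 7. CONCLUSION

For photon counting without read noise and with a free number of filters, the best polynomial-time guarantee for estimating all $n$ rates has order $\log n$, assuming Gap-ETH. The number of quantities to be estimated governs the difficulty. For a fixed number of analytes, filters arbitrarily close to optimal can be computed in polynomial time, with any number of bins and interfering species.
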